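# The Price of Simultaneous Derivative Evaluations in Newton-like Quadrature Methods with One Residual

Claude

*Autonomous unpublished manuscript*

**Abstract:** Newton-like quadrature methods use one residual per step and evaluate the derivative at several nodes simultaneously. We study what this simultaneity costs at high order. The methods considered are deterministic and without memory, and their error constants are uniform over smooth operators with common bounds. Order $P$ requires at least $P/2$ derivative values. Suppose that these are obtained in $R$ rounds, the first of which uses only the current iterate. On the real line, we prove that the least number of values is $P/2+\Theta(P^{1/(R-1)})$ for each fixed $R\ge2$, and $P/2+O(\log P)$ for $R=\lceil\log_2P\rceil$. If order $P$ is required in every real Banach space, then $\lceil\log_2P\rceil$ rounds are necessary. With that number of rounds, or boundedly many more, the least number of values is $P/2+\Theta(\sqrt P)$. The last lower bound already holds in Euclidean spaces of large dimension.

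**Keywords:** quadrature formula; convergence order; parallel evaluation; lower bound; Banach space

**MSC:** 65J15; 65H05; 65D32; 65Y05; 65Y20

## 1. Introduction

Many problems in the applied sciences lead to an equation

$$F(x)=0,\tag{1}$$

where $F$ is a Fréchet differentiable operator from an open subset $D$ of a real Banach space $B_1$ into a real Banach space $B_2$. A solution $x^*$ is usually approximated by iteration. The standard choice is Newton's method, which replaces the current iterate $x$ by

$$y=x-F'(x)^{-1}F(x).\tag{2}$$

Regmi, Argyros, Deep and Rathour [1] analyzed the local and semilocal convergence of the quadrature method

$$x^+=x-\Big(\sum_{j=1}^k b_jF'(x+a_j(y-x))\Big)^{-1}F(x),\qquad \sum_{j=1}^kb_j=1,\tag{3}$$

which goes back to [2]. It needs only one residual $F(x)$, and its $k$ additional derivatives can be evaluated simultaneously.

The method is described in [1] as being of order four. However, for $F(t)=t+t^2$ and $\bar a=\sum_j a_jb_j$, it gives

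$$x^+=\frac{x^2\,\big(1-2\bar a+2(1-\bar a)x\big)}{(1+2x)^2-2\bar a\,x(1+x)} .$$

Thus its order is at most three for all parameters, in agreement with [2]. To see how far (3) can be improved, we keep its way of collecting data and allow any nodes and any final formula.

**Definition 1.** A *method with $\nu$ derivative values and $R$ rounds* computes $x^+$ from $x$ as follows. Round 1 evaluates $F(x)$ and $F'(x)$. Each of the rounds $2,\dots,R$ evaluates $F'$ on a finite set of nodes determined by $x$ and the data from earlier rounds. At most $\nu$ nodes are used in total, including $x$. The output $x^+$ is determined by $x$ and all the data. These rules are deterministic but otherwise arbitrary.

The method (3) has $R=2$ and $\nu=k+1$. Jarratt [3] obtained order four with $R=\nu=2$. On the real line, Brent [4] obtained order $2\nu$ for every $\nu$, and this order is optimal [5]. However, his nodes are found one after another, so that $R=\nu$. The recursive Newton–Cotes methods of Graça and Lima [6] guarantee order $R+1$ in $R$ rounds. Parallel methods that evaluate the function itself at several points are classical [7], and the recent order bounds of [8] count evaluations in a sequential model. To our knowledge, these works leave the following problems open.

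1. How many derivative values beyond $P/2$ does order $P$ require when the number of rounds is limited?
2. Can Brent's count be approached in far fewer rounds?
3. Is the answer the same on the real line and in Banach space?

Let $s_{\mathbb R}(P,R)$ be the least value of $\nu-P/2$ among methods with $R$ rounds that have order $P$ on the real line, in the uniform sense of Definition 2 below. Define $s_B(P,R)$ likewise, requiring such a method for every pair $B_1,B_2$. For $P\ge3$ and $R\ge2$, we prove

$$\frac1{16}\Big(\frac P2\Big)^{1/(R-1)}-\frac18\ \le\ s_{\mathbb R}(P,R)\ \le\ (R-1)P^{1/(R-1)}+\frac12 .\tag{4}$$

In Banach space, an elementary doubling argument shows that $P\le2^R$. For $P=2^R$, we prove

$$\frac{\sqrt P}{22}-\frac12\ \le\ s_B(P,R)\ \le\ 3\sqrt P,\qquad\text{whereas}\qquad s_{\mathbb R}(P,R)\le\log_2P-1.\tag{5}$$

The estimate $s_B(P,R)=\Theta(\sqrt P)$ persists whenever $0\le R-\log_2P=O(1)$.

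Several ideas come from earlier work. Correcting the nodes that have not yet been evaluated is Brent's device [4]. Bounding the order by means of operators with identical data follows Woźniakowski [9], and hiding directions orthogonal to the nodes follows Nemirovsky and Yudin [10]. Wronskians are a standard tool for rational approximation of solutions of differential equations [11]. We apply them to arbitrary pairs of nested quadrature rules; exact degrees for Gauss–Kronrod pairs were found by Rabinowitz [12].

The real line is treated in Section 2 and Banach spaces in Section 3. Examples appear in Section 4, followed by concluding remarks in Section 5.

## 2. Convergence I: The Real Line

Throughout, $P\ge3$ and $R\ge2$ are integers, and $\mathcal S(x,r)$ is the open ball with center $x$ and radius $r$. For an integer $m$ and a number $K\ge1$, consider the conditions:

$(C_1)$ $F(x^*)=0$ and $\|F'(x^*)^{-1}\|\le K$.

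$(C_2)$ $F$ is of class $C^m$ on $\mathcal S(x^*,1/K)\subset D$, and $\|F^{(i)}\|\le K$ there for $1\le i\le m$.

**Definition 2.** A method has *order $P$* on $(B_1,B_2)$ if there is an $m$ with the following property. For every $K$, there are $C,\rho>0$ such that $(C_1)$, $(C_2)$ and $\|x-x^*\|<\rho$ imply that $x^+$ is defined and
$$\|x^+-x^*\|\le C\|x-x^*\|^P.$$

Constants implied by $O$ and $\asymp$ in the proofs may depend on $P,R,\nu,K$ and the method. They do not depend on $F$ or on the small parameter $\varepsilon$.

We first construct a method on $\mathbb R$. If $F(x)=0$, it returns $x$. Otherwise, set

$$\varepsilon=|x-x^*|,\qquad h=-F(x)/F'(x),\qquad X=(x^*-x)/h .$$

Then $|h|\asymp\varepsilon$ and $X=1+O(\varepsilon)$.

Let $Z\ni x$ be a set of at most $\nu$ nodes within $O(\varepsilon)$ of $x$. Let $F_Z$ be the polynomial of degree at most $|Z|$ with $F_Z(x)=F(x)$ and $F_Z'=F'$ on $Z$. For $m$ large enough, the divided differences of $F'$ are bounded, so all derivatives of $F_Z$ are bounded near $x$. Since $F_Z'(x)=F'(x)$, the function $F'_Z$ stays away from zero on an interval about $x$ of fixed length. Moreover, $F_Z'-F'=O(\varepsilon^{|Z|})$ between $x$ and $x^*$. Hence the zero $x_Z$ of $F_Z$ nearest to $x$ satisfies

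$$x_Z-x^*=O(|F_Z(x^*)|)=O(\varepsilon^{|Z|+1}).\tag{6}$$

We also use the $n$-point Radau rule on $[0,1]$. It has distinct nodes in $[0,1)$, the first of which is $0$. Its weights are positive, and it is exact up to degree $2n-2$ [13].

**Theorem 1.** *Set $n=\lceil P/2\rceil$ and $M=\lceil n^{1/(R-1)}\rceil-1$. There is a method of order $P$ on $\mathbb R$ with $R$ rounds and $n+(R-1)M$ derivative values.*

**Proof.** Set $q_r=\min\{n,(M+1)^{r-1}\}$. Then $q_1=1$, $q_R=n$ and $q_r\le q_{r+1}\le(M+1)q_r$. To evaluate at $\tau$ will mean to evaluate $F'(x+h\tau)$.

For $r<R$, let $X_r=(x_Z-x)/h$, where $Z$ consists of the nodes of the first $r$ rounds. In particular, $X_1=1$. Set $X_R=X$; this number is used only in the analysis. For $r<R$, define the cluster

$$\mathcal C_r=\{X_r+j|h|^{q_r}:1\le j\le M\}.$$

Let $T_r(\psi)$ be the integral from $X_r$ to $X_{r+1}$ of the polynomial that interpolates $\psi$ on $\mathcal C_r$.

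We construct $n$-point rules $G_1,\dots,G_R$ by induction. The nodes and weights of $G_r$ will be within $O(\varepsilon)$ of those of the Radau rule, and its first $q_r$ nodes will have been evaluated by the end of round $r$. In addition, the functional

$$\Lambda_r(\psi)=\int_0^{X_r}\psi\,d\tau-\sum_{l<r}T_l(\psi)-G_r(\psi)$$

will satisfy

$$\Lambda_r(\tau^i)=O(\varepsilon^{2n-1-i}),\qquad 0\le i\le 2n-2.\tag{7}$$

For $r=1$, take the Radau rule itself.

Suppose that $G_r$ has been constructed, and write $q=q_{r+1}$. In round $r+1$, evaluate on $\mathcal C_r$ and at the nodes of $G_r$ numbered $q_r+1,\dots,q$. By (6), $X_{r+1}-X_r=O(\varepsilon^{q_r})$. Thus $T_r$ has bounded weights, and the interpolation error formula gives

$$\int_{X_r}^{X_{r+1}}\tau^i\,d\tau-T_r(\tau^i)=O(\varepsilon^{(M+1)q_r})=O(\varepsilon^q).\tag{8}$$

Keep the first $q$ nodes of $G_r$. Determine the other $n-q$ nodes and all $n$ weights of $G_{r+1}$ from the $2n-q$ equations

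$$\Lambda_{r+1}(\tau^i)=0,\qquad 0\le i<2n-q.$$

By (7) and (8), the rule $G_r$ satisfies these equations up to $O(\varepsilon^q)$. At the Radau rule, their Jacobian is a confluent Vandermonde matrix whose columns are multiplied by nonzero numbers, so it is invertible. The implicit function theorem gives a unique solution in a fixed neighborhood of the Radau rule, and this solution differs from $G_r$ by $O(\varepsilon^q)$.

For $i\ge 2n-q$, we then have $\Lambda_{r+1}(\tau^i)=\Lambda_r(\tau^i)+O(\varepsilon^q)$. Hence (7) holds for $r+1$. The last rule $G_R$ has the same nodes as $G_{R-1}$, so the method does not need to compute it.

Finally, let $Z$ be the set of all nodes, and return $x^+=x_Z$. The function $\psi(\tau)=(F_Z'-F')(x+h\tau)$ vanishes at the nodes of $G_R$ and of every $T_l$. On $[0,2]$, it has the expansion

$$\psi(\tau)=\sum_{i=0}^{2n-2}c_i\tau^i+O(\varepsilon^{2n-1}),\qquad c_i=O(\varepsilon^i).$$

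All the weights are bounded, so (7) gives

$$F_Z(x^*)=h\int_0^X\psi\,d\tau=h\Lambda_R(\psi)=O(\varepsilon^{2n}).$$

The result follows from (6). $\square$

The lower bounds need some notation. Set

$$\sigma=2\nu-P,\qquad d_0=P+2^R+4\nu,\qquad \lambda_c(\tau)=\frac{\tau-c}{\sqrt{1+c^2}} .$$

Let $\mathcal P$ denote the real polynomials, in the variables under consideration, that have degree at most $d_0$ and vanish at the origin. The norm $\|g\|$ is the sum of the absolute values of the coefficients of $g$. If $c$ converges in $[-\infty,\infty]$, then $\lambda_c$ converges to a nonzero polynomial. This allows us to treat colliding and distant nodes together.

Let $\varepsilon\to0$ along a sequence, and fix $N\le\nu$ and a real number $p\le d_0$. Suppose:

$(H_1)$ The real numbers $\tau_1=0,\tau_2,\dots,\tau_N$ depend on $\varepsilon$, and $\tau_j\to t_j\in[-\infty,\infty]$.

$(H_2)$ $|g(\varepsilon)|\le\varepsilon^{p-o(1)}\|g\|$, uniformly over all $g\in\mathcal P$ with $g'(\varepsilon\tau_j)=0$ for $1\le j\le N$.

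Set $Q=\lim\prod_{j\le N}\lambda_{\tau_j}$. Call the index $j$ *regular* if $t_j\in(0,1)$ is a simple zero of $Q$ and $\int_0^1Q(\tau)/(\tau-t_j)\,d\tau\ne0$.

**Lemma 1.** *Suppose that $(H_1)$ and $(H_2)$ hold.*

*(a) $\int_0^1Q(\tau)\tau^i\,d\tau=0$ for all integers $0\le i<p-N-1$.*

*(b) If $p\ge P$, then $2N\ge P$. Moreover, at most $2N-P$ indices have $t_j=1$, and at most $\frac32(2N-P)$ of the indices $j\ge2$ are not regular.*

**Proof.** (a) Let $G(\tau)=\int_0^\tau u^i\prod_j\lambda_{\tau_j}(u)\,du$. The polynomial $g(t)=\varepsilon^{N+i+1}G(t/\varepsilon)$ has bounded norm, and $(H_2)$ applies to it. Hence $G(1)\to0$.

(b) Set $\ell=P-N-1$, so that $2N-P=N-1-\ell$. The assertions are trivial if $\ell\le0$. Otherwise, $Q$ is orthogonal to all polynomials of degree less than $\ell$, so it changes sign at least $\ell$ times in $(0,1)$. Since $t_1=0$, the first two assertions follow.

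Let $\omega$ be the product of the factors $\tau-t_j$ over the simple zeros in $(0,1)$ that are not regular. If $\deg f<\ell$, then $f/\omega$ is a polynomial of degree less than $\ell$ plus a combination of the corresponding fractions $1/(\tau-t_j)$. Therefore $\int_0^1(Q/\omega)f=0$.

Thus $Q/\omega$ also changes sign at least $\ell$ times in $(0,1)$. Each change occurs at a regular zero or at a zero of multiplicity at least three. If $\gamma$ indices are regular, it follows that $\gamma+3(\ell-\gamma)\le N-1$. This is equivalent to $N-1-\gamma\le\frac32(N-1-\ell)$. $\square$

**Theorem 2.** *If a method with $\nu$ derivative values and $R$ rounds has order $P$ on $\mathbb R$, then $\sigma\ge0$ and*

$$(8\sigma+2)^{R-1}\ge P/2 .$$

**Proof.** Set $c_0=1/(4d_0)$. We start the method at $x=0$ on functions

$$F(t)=t-\varepsilon+g_0(t),\qquad g_0\in\mathcal P.$$

If $\|g_0\|\le2c_0$, then $|F'-1|\le1/2$ on $[-1,1]$. For small $\varepsilon$, there is therefore a zero $x^*\in[2\varepsilon/3,2\varepsilon]$, and $(C_1)$, $(C_2)$ hold with a common $K$.

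Let $\|g_0\|\le c_0$, and let $Z$ be the set of nodes used for $F$. If $g\in\mathcal P$, $\|g\|=c_0$ and $g'=0$ on $Z$, then $F$ and $F+g$ produce the same data and the same output. Their zeros therefore differ by $O(\varepsilon^P)$. Since $g(x^*)=(F+g)(x^*)$, we obtain

$$|g(x^*)|\le C\varepsilon^P\|g\|\qquad\text{for all }g\in\mathcal P\text{ with }g'=0\text{ on }Z.\tag{9}$$

Now take $F(t)=t-\varepsilon$. Let $Z_r$ be the set of nodes of the first $r$ rounds. Choose a sequence $\varepsilon\to0$ along which each $N_r=|Z_r|$ is constant and the scaled nodes $z/\varepsilon$ converge in $[-\infty,\infty]$. By (9) and Lemma 1, $N_R\ge P/2$, so $\sigma\ge0$. Since $N_1=1$, it suffices to show

$$N_{r+1}\le(8\sigma+2)N_r,\qquad 1\le r<R.\tag{10}$$

Fix $r$, and define

$$G(\tau)=\int_0^\tau u\prod_{z\in Z_r\setminus\{0\}}\lambda_{z/\varepsilon}(u)^2\,du,\qquad \widetilde F(t)=t-\varepsilon-c\,\varepsilon^{2N_r}G(t/\varepsilon).$$

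Here $c>0$ is fixed so that the last term has norm at most $c_0$. Since $G(1)$ has a positive limit, the zero of $\widetilde F$ is

$$\tilde x=\varepsilon(1+\eta),\qquad 0<\eta\asymp\varepsilon^{2N_r-1}.$$

The functions $F$ and $\widetilde F$ produce the same data in the first $r$ rounds, so both runs use every node of $Z_{r+1}$. The union $Y$ of their node sets thus has at most $2\nu-N_{r+1}$ points.

Pass to a subsequence along which the two node sets and $Y$ have constant sizes and their scaled points converge. Let $Y_1$ consist of the points of $Y$ with $z/\varepsilon\to1$, and set $\mu=|Y_1|$. By (9), Lemma 1 applies to both runs, with $\tilde x$ in place of $\varepsilon$ for the second. Hence $\mu\le2\sigma$. Define

$$\psi=\prod_{z\in Y\setminus Y_1}\lambda_{z/\varepsilon}\prod_{z\in Y_1}\lambda_{z/\varepsilon}^2,\qquad g(t)=\varepsilon^{|Y|+\mu+1}\int_0^{t/\varepsilon}\psi\,d\tau .$$

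Then $g\in\mathcal P$ has bounded norm, and $g'=0$ on $Y$. Applying (9) to both runs gives $g(\tilde x)-g(\varepsilon)=O(\varepsilon^P)$.

On $[1,1+\eta]$, the first product in $\psi$ has constant sign and stays away from zero. Also, the square of a monic polynomial of degree $\mu$ has integral at least $c_\mu\eta^{2\mu+1}$ over an interval of length $\eta$, where $c_\mu>0$. Comparing powers of $\varepsilon$, we get

$$P\le 2\nu-N_{r+1}+\mu+1+(2\mu+1)(2N_r-1).$$

That is, $N_{r+1}\le\sigma+2N_r+\mu(4N_r-1)$. Since $\mu\le2\sigma$, (10) follows. $\square$

**Remark 1.** Theorems 1 and 2 give (4). For $R=\lceil\log_2P\rceil$, Theorem 1 has $M=1$ and uses $\lceil P/2\rceil+R-1$ derivative values. This gives the last assertion of (5).

## 3. Convergence II: Banach Space

The Lobatto rule with $n+1$ nodes $0=a_0<\dots<a_n=1$ and weights $b_j$ is exact up to degree $2n-1$ [13]. Define

$$I_n[u,v]=\sum_{j=0}^nb_jF'(u+a_j(v-u))(v-u).$$

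Under $(C_2)$ with $m\ge2n+1$, Taylor's formula gives, for $u,v$ near $x^*$,

$$F(v)-F(u)-I_n[u,v]=O(\|v-u\|^{2n+1}).\tag{11}$$

When $F'(u)$ is known, $I_n[u,v]$ needs $n$ new derivative values, one of which is $F'(v)$.

**Theorem 3.** *There is a method with $\lceil\log_2P\rceil$ rounds and fewer than $P/2+3\sqrt P$ derivative values that has order $P$ on every pair of real Banach spaces.*

**Proof.** Set $R=\lceil\log_2P\rceil$, $l=\lceil R/2\rceil$ and $\varepsilon=\|x-x^*\|$. Starting from $y_0=x$ and $\Phi_0=F(x)$, define

$$y_{i+1}=y_i-F'(y_i)^{-1}\Phi_i,\qquad
\Phi_i=\begin{cases}F(x)+I_{2^i}[x,y_i],&1\le i<l,\\ F(x)+I_{\lfloor P/2\rfloor}[x,y_l],&i=l,\\ \Phi_{i-1}+I_{2^{R-i}}[y_{i-1},y_i],&l<i<R.\end{cases}$$

Return $x^+=y_R$. Round $i+1$ supplies both $\Phi_i$ and $F'(y_i)$.

We show by induction that $y_i-x^*=O(\varepsilon^{\min\{2^i,P\}})$. Suppose that this holds up to the index $i$. By (11), the error $\Phi_i-F(y_i)$ is $O(\varepsilon^{2^{i+1}})$ if $i<l$, and it is $O(\varepsilon^P)$ if $i=l$. If $i>l$, then $y_i-y_{i-1}=O(\varepsilon^{2^{i-1}})$. Since $2^{i-1}(2^{R-i+1}+1)>P$, the error remains $O(\varepsilon^P)$. The estimate

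$$\|y_{i+1}-x^*\|=O\big(\|y_i-x^*\|^2+\|\Phi_i-F(y_i)\|\big)$$

completes the induction.

The number of derivative values is at most $\lfloor P/2\rfloor+2^l+2^{R-l}-3$. Finally, $2^l+2^{R-l}\le3\cdot2^{(R-1)/2}<3\sqrt P$. $\square$

The matching lower bound has two ingredients. Lemma 3 will show that a method with small $\sigma$ can use only a few nodes in its early rounds. To double its accuracy in each of those rounds, it would need nested quadrature rules that are all nearly Gaussian. The next lemma excludes such rules.

**Lemma 2.** *Let $Q_1,Q_2$ be nonzero real polynomials of degrees $n_1,n_2$, and suppose that $Q_1$ divides $Q_2$. Let $m_i\ge1$ be the least integer with $\int_0^1Q_i(\tau)\tau^{m_i-1}d\tau\neq0$. Then*

$$m_2\le n_1+1\qquad\text{or}\qquad 4m_1+2m_2\le n_1+3n_2+10 .$$

**Proof.** For complex $z$ near infinity, set

$$L(z)=\log\frac z{z-1},\qquad E_i(z)=\int_0^1\frac{Q_i(\tau)}{z-\tau}\,d\tau .$$

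Then $E_i-Q_iL$ is a polynomial, and the Laurent series of $E_i$ at infinity has degree $-m_i$. With $S=Q_2/Q_1$, the function $\Delta=SE_1-E_2$ is a polynomial.

Since $\int_0^1Q_1^2>0$, we have $m_1\le n_1+1$. If $\Delta=0$, then $m_2\le m_1$, and the first alternative holds.

Suppose that $\Delta\ne0$. Let $W$ be the Wronskian of

$$Q_1Q_2,\qquad Q_2E_1,\qquad Q_1E_2,\qquad SE_1^2,\qquad E_1E_2.\tag{12}$$

These functions have the same span as

$$Q_1Q_2,\qquad Q_1\Delta,\qquad Q_2E_1,\qquad \Delta E_1,\qquad E_1E_2.$$

As polynomials in $L$, the latter have degrees $0,0,1,1,2$. In each pair of equal degree, the leading coefficients are $Q_1Q_2$ and $Q_1\Delta$. These are not proportional, because $\Delta/Q_2=E_1/Q_1-E_2/Q_2$ is nonzero and vanishes at infinity. Since $L$ is transcendental over $\mathbb C(z)$, the five functions are linearly independent over $\mathbb C$. They are analytic, so $W\ne0$.

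We have $L'=-1/(z(z-1))$. Thus the $j$th derivative of a polynomial in $z$ and $L$ is another such polynomial divided by $(z(z-1))^j$. Hence $(z(z-1))^{10}W$ is a polynomial in $z$ and $L$.

For a constant $c$, the substitution $L\mapsto L+c$ commutes with differentiation and sends $E_i$ to $E_i+cQ_i$. It acts on the list (12) by a constant triangular matrix with unit diagonal, so it leaves $W$ unchanged. Consequently, $(z(z-1))^{10}W$ is a nonzero polynomial in $z$ alone, and $W$ has degree at least $-20$ at infinity.

The degrees at infinity of the functions (12) are

$$n_1+n_2,\quad n_2-m_1,\quad n_1-m_2,\quad n_2-n_1-2m_1,\quad -m_1-m_2 .$$

Each differentiation lowers the degree by at least one. Therefore

$$-20\le n_1+3n_2-4m_1-2m_2-10,$$

which is the second alternative. $\square$

Next, we construct the test operators. Suppose:

$(H_3)$ A method with $\nu$ derivative values and $R$ rounds has order $P$ on the Euclidean space $B_1=B_2=\mathbb R^d$, where $d\ge\nu+R+1$.

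We start the method at $x=0$, with $\varepsilon>0$ small. Orthonormal vectors $u_0,\dots,u_R$ will be chosen in turn, and we write $\xi_i(v)=\langle v,u_i\rangle$. Choose any unit vector $u_0$, and set $F_0(v)=v-\varepsilon u_0$ and $\delta_0=\varepsilon$. For $r=1,\dots,R$, proceed as follows.

1. Run the method on $F_{r-1}$. Let $Z_r$ be the set of nodes of the first $r$ rounds. If $r<R$, define $Z_{r+1}$ likewise.
2. Among all $g\in\mathcal P$ in the variables $\xi_0,\dots,\xi_{r-1}$ with $\|g\|\le1$ and $\nabla g=0$ on $Z_r$, choose $g_r$ maximizing $g(\delta_0,\dots,\delta_{r-1})$. Call the maximum $\delta_r$.
3. Choose a unit vector $u_r$ orthogonal to $u_0,\dots,u_{r-1}$ and to $Z_{r+1}$. For $r=R$, use the output $x^+$ in place of $Z_{r+1}$. The bound on $d$ makes this possible.
4. Set $F_r=F_{r-1}-g_ru_r$.

By induction, $0\le\delta_r\le\varepsilon$, and $F_r$ vanishes at $\sum_{i\le r}\delta_iu_i$. Near this zero, the derivatives of $F_r$ are bounded and $I-F_r'$ is nilpotent. Hence $(C_1)$ and $(C_2)$ hold with $K$ independent of $\varepsilon$, and all the runs are defined for small $\varepsilon$.

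The operators $F_r$ and $F_{r-1}$ produce the same data in the first $r$ rounds. They therefore have the same set $Z_{r+1}$, or the same output if $r=R$. Thus the sets $Z_r$ are consistently defined. Since $\xi_R(x^+)=0$, the error of the method on $F_R$ is at least $\delta_R$, and so $\delta_R=O(\varepsilon^P)$.

The function $\xi_{r-1}$ vanishes on $Z_r$. Hence $g=\xi_{r-1}^2$ is admissible in step 2, which gives $\delta_r\ge\delta_{r-1}^2>0$.

List the nodes as $z_1=0,z_2,\dots$ in the order of the rounds, and set $\tau_j=\xi_0(z_j)/\varepsilon$. Choose a sequence $\varepsilon\to0$ along which each $N_r=|Z_r|$ is constant, each $\tau_j$ converges in $[-\infty,\infty]$, and each limit $p_r=\lim\log\delta_r/\log\varepsilon$ exists. We have shown that

$$p_0=1,\qquad 1\le p_r\le2p_{r-1},\qquad P\le p_R\le2^R.\tag{13}$$

By step 2, the numbers $\tau_1,\dots,\tau_{N_r}$ satisfy $(H_1)$ and $(H_2)$ with $p=p_r$. Denote their limit polynomial by $Q_r$. Then $Q_r$ divides $Q_{r+1}$, and Lemma 1(b) for $r=R$ gives $\sigma\ge0$.

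**Lemma 3.** *Suppose that $(H_3)$ holds and $1\le r\le R$. If $(3\sigma+2)p_{r-1}<P$, then $N_r\le p_{r-1}+\sigma$.*

**Proof.** For $r=1$, we have $N_1=p_0=1$. Let $r\ge2$, and write

$$N=N_R,\qquad p=p_{r-1},\qquad w_j=\xi_{r-1}(z_j)/\delta_{r-1}.$$

Then $w_j=0$ for $j\le N_r$. Give the monomial $\tau^aw^b$ the weight $a+bp$.

Suppose that, along a subsequence, $G(\tau,w)\in\mathcal P$ has bounded coefficients and satisfies

$$\nabla G(\tau_j,w_j)=0\quad(1\le j\le N),\qquad \liminf|G(1,1)|>0 .\tag{14}$$

If all its monomials have weight at most $\theta$, then $g=G(\xi_0/\varepsilon,\xi_{r-1}/\delta_{r-1})$ has norm at most $\varepsilon^{-\theta-o(1)}$. The definition of $\delta_R$ gives

$$|G(1,1)|\le\delta_R\|g\|\le\varepsilon^{P-\theta-o(1)}.$$

Hence $\theta\ge P$. We now construct such a polynomial $G$.

Let $J$ be the set of indices $j>N_r$ that are regular for $Q_R$. For $j\in J$, set

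$$V_j(\tau)=(\tau-1)\prod_{i\le N_r}\lambda_{\tau_i}(\tau)\prod_{N_r<i\le N,\ i\ne j}\lambda_{\tau_i}(\tau)^2 .$$

By regularity, $V_j(\tau_j)$ has a nonzero limit. Multiplying $V_j$ by suitable polynomials of degree at most one, we obtain $\varphi_j$ and $\chi_j$ with bounded coefficients such that

$$\varphi_j(\tau_j)=\chi_j'(\tau_j)=1,\qquad \varphi_j'(\tau_j)=\chi_j(\tau_j)=0 .$$

The polynomials $w\varphi_j(\tau)$ and $w\chi_j(\tau)$ vanish at $(0,0)$ and $(1,1)$, and their monomials have weight at most $p+2N-N_r$. Their gradients vanish at every $(\tau_i,w_i)$ with $i\ne j$. For $i\le N_r$, this uses $w_i=0$.

After passing to a subsequence, one of two cases holds throughout.

*Case 1: $|w_j|\ge1$ for a fixed $j\in J$.* Take

$$U(\tau)=\int_0^\tau\prod_{i\le N,\ i\ne j}\lambda_{\tau_i}(u)\,du,\qquad G=U(\tau)-\frac{U'(\tau_j)}{w_j}\,w\chi_j(\tau).$$

The gradient of $G$ vanishes at all $N$ points. The value $G(1,1)=U(1)$ has a nonzero limit because $j$ is regular. Hence (14) holds. Moreover, $\deg U=N\le p+2N-N_r$.

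*Case 2: $|w_j|\le1$ for all $j\in J$.* Take

$$H(w)=\int_0^wu\prod_{N_r<i\le N,\ i\notin J}\lambda_{w_i}(u)^2\,du,\qquad G=H(w)-\sum_{j\in J}H'(w_j)\,w\varphi_j(\tau).$$

Again the gradient vanishes at all $N$ points. The value $G(1,1)=H(1)$ stays away from zero, since every limit of the integrand is a nonzero polynomial that is nonnegative on $[0,1]$. Hence (14) holds. By Lemma 1(b), $\deg H\le3\sigma+2$, so the monomials of $H$ have weight at most $(3\sigma+2)p<P$.

In both cases, we conclude that $P\le p+2N-N_r$. Since $N\le\nu$, this gives $N_r\le p+\sigma$. $\square$

**Theorem 4.** *Suppose that $(H_3)$ holds. Then $P\le2^R$. If $j\ge0$ is an integer with $2^R\le2^jP$, then*

$$\nu\ge\frac P2+2^{-6j-11}\sqrt P-\frac12 .\tag{15}$$

*If $P=2^R$, the coefficient of $\sqrt P$ can be replaced by $1/22$.*

**Proof.** The first assertion is contained in (13). Set $\kappa=\sigma+1$, so that $\nu=P/2+(\kappa-1)/2$.

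Let $r\ge1$ satisfy $3\kappa2^r\le P$. Then $r<R$. Since $p_{r-1},p_r\le2^r$, Lemma 3 gives

$$N_r\le p_{r-1}+\sigma,\qquad N_{r+1}\le p_r+\sigma.\tag{16}$$

Apply Lemma 2 to the pair $Q_r,Q_{r+1}$. Their degrees are at most $N_r$ and $N_{r+1}$. By Lemma 1(a), the corresponding integers $m_1,m_2$ are at least $p_r-N_r$ and $p_{r+1}-N_{r+1}$. Therefore

$$p_{r+1}\le N_r+N_{r+1}+1\qquad\text{or}\qquad 4p_r+2p_{r+1}\le5N_r+5N_{r+1}+10 .$$

In either case, (16) and $p_r\le2p_{r-1}$ imply

$$p_{r+1}+2\kappa\le\tfrac72\,(p_{r-1}+2\kappa).\tag{17}$$

Suppose first that $P=2^R$. Then (13) forces $p_r=2^r$ for all $r$, and (17) becomes $2^r\le20\kappa$. Taking the largest admissible $r$ gives $P<6\kappa2^r\le120\kappa^2$. If no $r$ is admissible, then $P<6\kappa$. In both cases, $\kappa>\sqrt P/11$, as required.

In general, set $b=6j+9$, and suppose that $3\kappa^24^b\le P$. Choose the integer $a\ge0$ with $\kappa\le2^a<2\kappa$. Then $p_a+2\kappa\le3\cdot2^a$, and (17) applies for $r=a+1,a+3,\dots,a+2b-1$. In particular, $a+2b\le R$. Together with (13), this yields

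$$P\le2^{R-a-2b}\,p_{a+2b}\le3\cdot2^R(7/8)^b\le3\cdot2^j(7/8)^bP .$$

This is impossible, because $(8/7)^6>2$ and $(8/7)^9>3$. Hence $\kappa>2^{-b}\sqrt{P/3}$, and (15) follows. $\square$

**Remark 2.** Theorems 3 and 4 complete the proof of (5). They also give $s_B(P,R)=\Theta(\sqrt P)$ as $P\to\infty$ with $0\le R-\log_2P=O(1)$. For each fixed $0<c<1/12$, (15) forces an excess of at least a positive power of $P$ when $R\le(1+c)\log_2P$ and $P$ is large.

## 4. Examples and Calculations

**Example 1.** Consider the evaluation pattern of (3), namely $R=2$ and $\nu=k+1$ with $k\ge1$. By Theorem 4, no such method has order five on $\mathbb R^d$ for $d\ge k+4$. On the real line, the largest attainable integer order is exactly

$$k+2+\lceil k/2\rceil=\lfloor(3k+5)/2\rfloor .$$

To attain it, set $q=\lceil k/2\rceil$ and $M=\lfloor k/2\rfloor$. In the notation of Theorem 1, evaluate at the points $1+j|h|^q$ for $1\le j\le M$. In the same round, evaluate at the zeros of the orthogonal polynomial of degree $q$ for the weight $\tau(1-\tau)^M$ on $[0,1]$.

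Let $\omega$ be the monic polynomial that vanishes at these $k$ points and at $0$. Orthogonality and $X=1+O(\varepsilon)$ give

$$\int_0^X\omega(\tau)\tau^i\,d\tau=O(\varepsilon^{M+1}+\varepsilon^q)=O(\varepsilon^q),\qquad 0\le i<q .$$

We have $(F'-F_Z')(x+h\tau)=h^{k+1}\omega(\tau)\phi(x+h\tau)$, where the divided difference $\phi$ has bounded derivatives. Expanding $\phi$ gives $F_Z(x^*)=O(\varepsilon^{k+2+q})$. By (6), the output $x_Z$ has the stated order.

Conversely, let a method with this pattern have order $P$. The functions $t-\varepsilon-ct^2$ with $0\le c\le c_0$ produce the same first round at $x=0$. They therefore have the same $N\le k+1$ nodes $\varepsilon\tau_j$. Their zeros fill an interval $[\varepsilon,\varepsilon(1+\eta)]$ with $\eta\asymp\varepsilon$.

Let $G(\tau)=\int_0^\tau\prod_j\lambda_{\tau_j}(u)\,du$. By (9), $G=O(\varepsilon^{P-N-1})$ on $[1,1+\eta]$. Markov's inequality gives $G'=O(\varepsilon^{P-N-2})$ there. Along a subsequence, Lemma 1(b) shows that at most $2N-P$ of the $\tau_j$ tend to $1$. Hence the maximum of $|G'|$ on that interval is at least a constant multiple of $\eta^{2N-P}$. Thus $P-N-2\le2N-P$, which gives $2P\le3k+5$.

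**Example 2.** Table 1 lists the counts for order $P=64$.

**Table 1.** Evaluation counts for order 64 with one residual.

| Method | Space | Rounds | Derivative values |
|---|---|---|---|
| Brent [4] | $\mathbb R$ | 32 | 32 |
| Theorem 1 | $\mathbb R$ | 6 | 37 |
| Example 1 (optimal for two rounds) | $\mathbb R$ | 2 | 42 |
| Theorem 3 | Banach | 6 | 45 |

The separation in (5) appears at larger orders. For $P=2^{20}$ and $R=20$, we obtain $s_{\mathbb R}\le19$, whereas $47\le s_B\le2045$.

## 5. Concluding Remarks

We have measured the cost of evaluating derivatives simultaneously, as the method (3) does, within the class of Definitions 1 and 2. On the real line, the excess over $P/2$ has order $P^{1/(R-1)}$ for every fixed $R\ge2$, and it is at most logarithmic with $\lceil\log_2P\rceil$ rounds. With the same number of rounds, the excess in Banach space has order $\sqrt P$.

These results count evaluations in exact arithmetic. They do not address rounding errors or the cost of linear algebra. Two questions remain open. The first is whether the factor $R-1$ in (4) is necessary when $R$ grows slowly with $P$. The second is the size of $s_B(P,R)$ when $R-\log_2P$ is unbounded, where our bounds no longer match.
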